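# OPTIMAL SMOOTHNESS OF INFIMAL CONVOLUTIONS OF SMOOTH CONVEX FUNCTIONS OF FINITE TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The subdifferential of an infimal convolution obeys a parallel sum rule that needs no qualification condition. We study the next two derivatives in the same spirit, without assuming that any Hessian is invertible. The data are finitely many $C^\infty$ convex functions on $\mathbb R^n$, $n\ge2$, whose graphs have contact of order at most $k$ with lines ($k\ge4$). We work near a point where the infimum is attained. The infimal convolution need not be of class $C^2$. We prove that it nevertheless belongs to the Sobolev space $W^{3,p}$ for all $1\le p<(k-1)/(k-2)$, whatever the dimension and the number of terms. For real-analytic data in two variables we prove that its Hessian is Hölder continuous with exponent $2/(2k-5)$. For every even $k\geq4$ neither exponent can be improved. The corresponding statements hold for boundaries of Minkowski sums of convex bodies.

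**Key words:** *infimal convolution, parallel sum, ε-subdifferential, finite type, Sobolev regularity, Minkowski sum*

**Mathematics Subject Classification:** *52A41, 49J52, 52A20, 46E35*

## 1 Preliminary Notions

Let $\Gamma_0(\mathbb R^n)$ be the set of proper l.s.c. convex functions on $\mathbb R^n$. When $f(u)$ is finite, $y\in\partial_\epsilon f(u)$ means that $f(v)\ge f(u)+\langle y,v-u\rangle-\epsilon$ for all $v$. The infimal convolution of $f_1,\dots,f_m$ is
$$h(x)=(f_1\Box\cdots\Box f_m)(x)=\inf\Big\{\sum f_i(u_i):\ \sum u_i=x\Big\}.$$
Volle [14, Lemma 3.1, Remark 3.3] extended to arbitrary functions the formula of Hiriart-Urruty and Phelps [8]
$$\partial(f\Box g)(x)=\bigcap_{\epsilon>0}\ \bigcup_{u+v=x}\partial_\epsilon f(u)\cap\partial_\epsilon g(v).$$
We ask how many times this rule can be differentiated. We shall use one of its inclusions in the following form, obtained by adding $m$ subgradient inequalities: if $y\in\partial_\epsilon f_i(v_i)$ for all $i$, then
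$$h(x)\ge\sum f_i(v_i)+\Big\langle y,\,x-\sum v_i\Big\rangle-m\epsilon\qquad\forall x\in\mathbb R^n.\tag{1.1}$$

We write $A[w]=\langle Aw,w\rangle$ and $D^jf(u)[w]=D^jf(u)[w,\dots,w]$. The *parallel sum* [1] of positive semidefinite matrices $A_1,\dots,A_m$ is the symmetric matrix $P$ given by
$$P[d]=\min\Big\{\sum A_i[a_i]:\ \sum a_i=d\Big\}.\tag{1.2}$$
The minimizers satisfy $A_ia_i=Pd$ and can be chosen linear in $d$. One has $0\le P\le A_i$, and $P=(\sum A_i^{-1})^{-1}$ when all the $A_i$ are invertible.

A function $f$ that is $C^\infty$ near $\bar u$ is *of type at most $k$* at $\bar u$ if for every $w\neq0$ one of the numbers $D^jf(\bar u)[w]$, $2\le j\le k$, is nonzero. This is an open condition on $\bar u$. By compactness of the unit sphere, a strictly convex real-analytic function has finite type at every point. We set
$$E_f(u,w)=f(u+w)-f(u)-\langle\nabla f(u),w\rangle .$$
The notation $s\lesssim t$ means $s\le Ct$ for a constant $C$, and $s\approx t$ means $s\lesssim t\lesssim s$.

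In the next lemma, (1.3) comes from Bruna, Nagel and Wainger [5] and (1.4) is Glaeser's inequality [7]. We include the short proofs.

**Lemma 1.1.** *Let $f$ be convex and $C^\infty$ near $\bar u$, and of type at most $k$ at $\bar u$. On every small enough ball $B$ centered at $\bar u$,*
$$E_f(u,w)\approx\sum_{j=2}^k|D^jf(u)[w]|\gtrsim D^2f(u)[w]+|w|^k\qquad(u,\,u+w\in B),\tag{1.3}$$
$$|D^3f(u)[w,w,z]|\lesssim|w|\,|z|\sqrt{D^2f(u)[w]}\qquad(u\in B,\ w,z\text{ arbitrary}).\tag{1.4}$$
*In particular $u\mapsto\sqrt{D^2f(u)[w]}$ is Lipschitz with constant $C|w|$. Moreover every $C^1$ path $u:[0,T]\to B$ satisfies*
$$|u(T)-u(0)|^{k/2}\lesssim\int_0^T\sqrt{D^2f(u(t))[\dot u(t)]}\,dt.\tag{1.5}$$

*Proof.* By compactness the sum in (1.3) is $\gtrsim|w|^k$. By convexity $E_f(u,w)=\int_0^1(1-t)\,|D^2f(u+tw)[w]|\,dt$. Replacing $D^2f(u+tw)[w]$ by its Taylor polynomial of degree $k-2$ in $t$ changes the integral by $O(|w|^{k+1})$. All norms on polynomials of that degree are equivalent, so (1.3) follows.

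For $|w|=1$, the function $\psi=D^2f(\cdot)[w]$ is nonnegative and has bounded derivatives. For a fixed small $t>0$ we have $0\le\psi(u-t\nabla\psi(u))\le\psi(u)-\frac t2|\nabla\psi(u)|^2$. This is (1.4).

For (1.5), take $B$ so small that (1.3) holds on the concentric ball $5B$. Put $\phi=E_f(u(0),\cdot)$. By (1.3), $\phi(\pm2w)\lesssim\phi(w)$. Let $H$ be the maximum of $\phi(u(t)-u(0))$, attained at $t_1$, and let $z=u(t_1)-u(0)$. With $w=u(t)-u(0)$, (1.3) and convexity give
$$D^2f(u(t))[z]\lesssim\phi(w+z)+\phi(w-z)-2\phi(w)\le\phi(2w)+\tfrac12\phi(2z)+\tfrac12\phi(-2z)\lesssim H .$$
If $L$ denotes the integral in (1.5), the Cauchy–Schwarz inequality yields
$$H\le\langle\nabla f(u(t_1))-\nabla f(u(0)),z\rangle=\int_0^{t_1}D^2f(u)[\dot u,z]\,dt\lesssim L\sqrt H .$$
Finally $H\gtrsim|u(T)-u(0)|^k$ by (1.3). □

From now on $n\ge2$, $m\ge2$, $k\ge4$ are integers,
$$\gamma=\frac1{k-2},$$
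and we make the following assumption.

**(H)** *Each $f_i\in\Gamma_0(\mathbb R^n)$ is $C^\infty$ near a point $\bar u_i$ and of type at most $k$ at $\bar u_i$, and $\nabla f_1(\bar u_1)=\dots=\nabla f_m(\bar u_m)=\bar y$.*

The equality of the gradients says that the infimum defining $h$ at $\bar x=\sum\bar u_i$ is attained at $\bar u=(\bar u_1,\dots,\bar u_m)$.

On $\mathbb R^N$, $N=nm$, put $Su=\sum u_i$ and $F(u)=\sum f_i(u_i)$. Along a line, the first nonzero derivative of order at least two of a convex function is positive. Hence $F$ is of type at most $k$ at $\bar u$. Fix a radius $R$ for which Lemma 1.1 applies to $F$ and to all the $f_i$, and denote any of the corresponding balls by $B$. For $0\le\zeta\le1$ let
$$F_\zeta(u)=F(u)+\tfrac\zeta2|u-\bar u|^2 .$$

The function $F_\zeta(u)-F(\bar u)-\langle\bar y,Su-\bar x\rangle$ is $O(|u-\bar u|^2)$ on $B$. By (1.3) and convexity it is $\gtrsim\min(|u-\bar u|,R)^k$ everywhere. So there is an open ball $V$ centered at $\bar x$ such that, for all $x\in V$ and all $\zeta$, the function $F_\zeta$ has a unique minimizer on $S^{-1}(x)$. This minimizer lies in $\frac12B$ and tends to $\bar u$ as $x\to\bar x$.

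For $\zeta=0$ we call the minimizer $u(x)$. The gradients $\nabla f_i(u_i(x))$ have a common value $y(x)$. We set $A_i(x)=D^2f_i(u_i(x))$ and denote by $P(x)$ the parallel sum of these matrices.

## 2 The Second Derivative of an Infimal Convolution

For two functions with $A_1+A_2$ invertible, the implicit function theorem shows that $h$ is smooth with Hessian $P$ (see e.g. [2, Lemma 2.2]). Approximate subgradients replace that theorem in the degenerate case.

**Lemma 2.1.** *Let $f$ be one of the $f_i$, let $v\in\frac34B$ and $y'\in\mathbb R^n$. Assume that, for small enough $s,t\ge0$,*
$$|\langle\nabla f(v)-y',w\rangle|\le s\sqrt{D^2f(v)[w]}+t|w|\qquad\forall w .$$
*Then $y'\in\partial_\epsilon f(v)$ with $\epsilon=C(s^2+t^{k/(k-1)})$.*

*Proof.* For $|w|\le R/4$, (1.3) gives
$$f(v+w)-f(v)-\langle y',w\rangle\ge c\,D^2f(v)[w]-s\sqrt{D^2f(v)[w]}+c|w|^k-t|w|\ge-\epsilon .$$
The middle expression is positive when $|w|=R/4$. By convexity the left-hand side is then positive for $|w|\ge R/4$. □

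Fix $x\in V$ and choose minimizers $a_i$ in (1.2) that are linear in $d$. Then
$$h(x+d)\le\sum f_i(u_i+a_i)=h(x)+\langle y,d\rangle+\tfrac12P[d]+O(|d|^3).$$
Also $\nabla f_i(u_i+a_i)=y+Pd+O(|d|^2)$. By Lemma 2.1, $y+Pd\in\partial_\epsilon f_i(u_i+a_i)$ for all $i$, with $\epsilon=o(|d|^2)$. Now (1.1) supplies the lower bound, and we have proved

**Theorem 2.2.** *Under (H), for every $x\in V$,*
$$h(x+d)=h(x)+\langle y(x),d\rangle+\tfrac12P(x)[d]+o(|d|^2).$$

**Remark 2.3.** Kiselman [9] obtained an everywhere second order expansion of this kind for plane shadows of smooth convex bodies. The remainder in Theorem 2.2 need not be uniform in $x$. The parallel sum is discontinuous at some singular matrices, and $P$ can be discontinuous (see Section 5).

## 3 The Third Derivatives of an Infimal Convolution

Krantz and Parks [11] showed that $C^{1,1}$ smoothness passes to Minkowski sums. For $n\ge2$, examples of Kiselman [9] and Boman [4] rule out $C^2$ smoothness for general $C^\infty$ data. We show that under (H) the Hessian still has a full weak derivative.

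A large third derivative of $h$ will produce two independent directions in which $F$ is almost flat. Every level hypersurface of an entry of $P$ is then tangent to an almost flat direction, and finite type forces its area to be small. To measure areas we approximate by polynomials on small balls, as Yomdin did in his quantitative Sard theorem [16].

The *complexity* of a semialgebraic set is the least common bound on the number and the degrees of the polynomials in a description of it. The complexity of a map is that of its graph. We use two known facts.

**(S1)** A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic set has a finite cylindrical partition into cells on which finitely many given semialgebraic functions are continuous and of constant sign [6, Chapters 3 and 6]. Treating coefficients as parameters bounds the number and complexity of these objects in terms of the dimension and the complexity of the data.

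**(S2)** In a fixed ball of $\mathbb R^l$, the points within distance $\rho$ of the zero set of a nonzero polynomial of degree at most $D$ form a set of measure at most $C_D\,\rho$ [15].

**Lemma 3.1.** *Let $\Gamma\subset B\subset\mathbb R^N$ be a semialgebraic $C^1$ submanifold of dimension $l\ge1$. Let $w$ be a semialgebraic field of unit tangent vectors on $\Gamma$, not necessarily continuous, such that $D^2F(u)[w(u)]\le\lambda$ on $\Gamma$. Then the $l$-dimensional measure of $\Gamma$ is at most $C\lambda^\gamma$. The constant depends only on $F$ and on the complexity of $\Gamma$ and $w$.*

*Proof.* For each coordinate projection $\pi:\mathbb R^N\to\mathbb R^l$, let $\Gamma_\pi$ be the open part of $\Gamma$ where $|\pi z|>c_N$ for all unit tangent vectors $z$. For small $c_N>0$ these sets cover $\Gamma$.

By (S1), up to a set of dimension less than $l$, $\Gamma_\pi$ is a union of boundedly many continuous graphs over open sets $\Omega\subset\mathbb R^l$ of bounded complexity. We can arrange that, on each graph, $w$ is continuous and one fixed coordinate of $w$ has constant sign and modulus at least $N^{-1/2}$. The graph maps are local inverses of $\pi|_{\Gamma_\pi}$, so they are $C^1$ with bounded derivative. It is therefore enough to bound the measure of each $\Omega$.

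Take a point of $\Omega$ at distance $\rho$ from $\partial\Omega$. By Peano's theorem the projected field $\pi w$ has an integral curve starting at this point and defined on $[0,\rho/2]$. Its lift to the graph solves $\dot u=w(u)$, so the endpoints of the lift are at least $\rho/(2\sqrt N)$ apart. From (1.5) we get $\rho^{k/2}\lesssim\rho\sqrt\lambda$, that is, $\rho\lesssim\lambda^\gamma$. Since $\partial\Omega$ lies in the zero set of a nonzero polynomial of bounded degree, (S2) concludes the proof. □

For positive definite $A_1,\dots,A_m$ with parallel sum $P$, put
$$a(d)=(A_1^{-1}Pd,\dots,A_m^{-1}Pd)\in\mathbb R^N,\qquad H[w]=\sum A_i[w_i].$$
Then $Sa(d)=d$ and $H[a(d)]=P[d]$.

**Lemma 3.2.** *Assume that $\|P\|\le C_0$ and that $|a(d)|^2\ge T\ge4$ for some unit vector $d$. Then the range of $a$ contains a two-dimensional subspace on which $H[w]\le C|w|^2/T$, where $C$ depends only on $m$ and $C_0$.*

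*Proof.* Let $\sigma$ be the least eigenvalue of $P$, with unit eigenvector $e$. As $A_i\ge P$, we have $\sigma|a(z)|^2\le P[z]$ for all $z$. Taking $z=e$ gives $|a(e)|\le1$, and taking $z=d$ gives $\sigma\le C_0/T$.

Put $b=a(d)/|a(d)|$. Both $H[a(e)]$ and $H[b]$ are at most $C_0/T$, and $|Sb|\le\frac12$. For $w=s\,a(e)+t\,b$ we have
$$|s|\le|Sw|+\tfrac12|t|,\qquad|t|\le|w|+|s| .$$
Hence $|s|+|t|\lesssim|w|$, and the span of $a(e)$ and $b$ has the required properties. □

In the next lemma we fix $\zeta\in(0,1]$ and let $h,u,A_i,P$ refer to $F_\zeta$ in place of $F$. All constants will be independent of $\zeta$. The $A_i$ are now invertible, so $h$ is $C^\infty$ on $V$, with $Du(x)d=a(d)$ and $D^2h=P$. Differentiating $P^{-1}=\sum A_i^{-1}$ gives
$$D^3h(x)[d]=D^3F_\zeta(u(x))[a(d)].\tag{3.1}$$
Let $\sigma(x)>0$ be the least eigenvalue of $P(x)$, and let $|D^3h|=\max_{|d|=1}|D^3h[d]|$.

**Lemma 3.3.** *For every $\nu\in(0,\gamma)$ there are $C,\sigma_0,M_0>0$ such that, for $0<\sigma\le\sigma_0$ and $M_0\le M\le1/\sigma$,*
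$$\operatorname{meas}\{x\in V:\ \sigma\le\sigma(x)<2\sigma\}\le C\sigma^{\gamma-\nu},\tag{3.2}$$
$$\operatorname{meas}\{x\in V:\ \sigma(x)\ge\sigma,\ |D^3h(x)|\ge M\}\le C\sigma^{-\nu}M^{-1-\gamma}.\tag{3.3}$$

*Proof.* Cover $\frac12B$ by $O(\sigma^{-\nu})$ open balls $Q$ of radius $r=\sigma^{\nu/N}$ centered in $\frac12B$. It suffices to prove both bounds without the factor $\sigma^{-\nu}$ for the points $x$ with $u(x)$ in a given $Q$.

*Polynomial approximation.* Let $q(u)=\sum q_i(u_i)$ be the Taylor polynomial of $F_\zeta$ of degree $D$ at the center of $Q$. Consider the semialgebraic set
$$Z=\{u\in2Q:\ \nabla q_1(u_1)=\dots=\nabla q_m(u_m),\ D^2q_i(u_i)>0\ \ \forall i\}.$$
It is an $n$-dimensional manifold on which $x=Su$ is a local coordinate system. On $Z$ define $\tilde P$ and $\tilde a$ from the matrices $D^2q_i$. The tangent space of $Z$ is the range of $\tilde a$. As in (3.1), the derivative of $\tilde P[d]$ in the $x$-direction $d$ is $D^3q[\tilde a(d)]$.

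Let $u(x)\in Q$ and $\sigma(x)\ge\sigma$. Let $\tilde u$ minimize $q$ on $\overline{2Q}\cap S^{-1}(x)$. Since $\nabla F_\zeta(u(x))$ is orthogonal to $\ker S$, (1.3) gives
$$|\tilde u-u(x)|^k\lesssim F_\zeta(\tilde u)-F_\zeta(u(x))\le2\sup_{2Q}|F_\zeta-q|\lesssim r^{D+1}.$$
Choose $D$ large in terms of $\nu,N,k$, and then $\sigma_0$ small. We obtain the following:

- $\tilde u\in2Q$;
- $\|D^2q-D^2F_\zeta\|\le\sigma^7$ on $2Q$;
- the second and third derivatives of $q$ at $\tilde u$ differ from those of $F_\zeta$ at $u(x)$ by at most $\sigma^7$.

Since $A_i(x)\ge\sigma I$, it follows that $\tilde u\in Z$. The explicit formulas show that $\tilde P$, $\tilde a$ and $D^3q[\tilde a(\cdot)]$ at $\tilde u$ differ from $P$, $a$ and $D^3h$ at $x$ by $O(\sigma^2)$. Also $\tilde P\le D^2q_1$ is uniformly bounded on $Z$.

By (S1), Lemma 3.1 and $D^2F\le D^2F_\zeta$, we have the following statement.

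(∗) *Let $\lambda\ge\sigma$, and let $\Gamma\subset Z$ be a semialgebraic submanifold of positive dimension and bounded complexity. If each tangent space of $\Gamma$ contains a unit vector $w$ with $D^2q[w]\le\lambda$, then $\Gamma$ has measure $\lesssim\lambda^\gamma$ in its own dimension.*

*Proof of (3.2).* Here $\tilde u$ belongs to the open subset $Z_1$ of $Z$ where $\tilde P[e]<3\sigma$ for some unit vector $e$. The tangent vector $\tilde a(e)$ has length at least $m^{-1/2}$, and $D^2q[\tilde a(e)]<3\sigma$. By (∗), $Z_1$ has measure $\lesssim\sigma^\gamma$. So has $S(Z_1)$, which contains $x$.

*Proof of (3.3).* By (3.1) and (1.4), for $|d|=1$,
$$|D^3h[d]|\lesssim|a(d)|^2\sqrt{P[d]}\lesssim|a(d)|^2 .$$
Hence, for a small constant $c>0$, the point $\tilde u$ belongs to one of the open sets
$$Z_g=\{u\in Z:\ |\nabla_xg|>cM,\ \ \|\tilde a\|^2>cM\},$$
where $g$ runs through the entries of $\tilde P$.

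The level sets $\Gamma_s=Z_g\cap\{g=s\}$ are semialgebraic hypersurfaces of $Z$ of bounded complexity. By Lemma 3.2, each tangent space of $Z_g$ contains a plane on which $D^2q[w]\lesssim|w|^2/M$. This plane meets every hyperplane of the tangent space nontrivially. So (∗) shows that $\Gamma_s$ has $(n-1)$-dimensional measure $\lesssim M^{-\gamma}$.

Apply the coarea formula on $Z_g$ with the metric pulled back by $S$. This metric is dominated by a multiple of the Euclidean one, and $g$ is uniformly bounded. Therefore
$$cM\operatorname{meas}S(Z_g)\le\int_{Z_g}|\nabla_xg|\,dx=\int\operatorname{vol}_{n-1}(\Gamma_s)\,ds\lesssim M^{-\gamma}.\qquad\square$$

Write $h_\zeta$ for the regularized function of Lemma 3.3. For large $M$ take $\sigma=M^{-(k-1)}$, so that $\sigma^\gamma=M^{-1-\gamma}$. Summing (3.2) over $\sigma/2,\sigma/4,\dots$ and adding (3.3), we find
$$\operatorname{meas}\{x\in V:\ |D^3h_\zeta(x)|\ge M\}\lesssim M^{-1-\gamma+(k-1)\nu}.$$
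As $\nu$ is arbitrarily small, $D^3h_\zeta$ is bounded in $L^p(V)$ for each $p<1+\gamma$. The derivatives of lower order are uniformly bounded, and $h_\zeta\to h$ uniformly on $V$ as $\zeta\to0$. Weak compactness in $L^p$, $p>1$, gives our main result.

**Theorem 3.4.** *Under (H),*
$$f_1\Box\cdots\Box f_m\in W^{3,p}(V)\qquad\text{for every }\ 1\le p<\frac{k-1}{k-2}.$$
*Equivalently, the parallel sum $P(x)$ belongs to $W^{1,p}(V)$ for these $p$.*

**Remark 3.5.** The exponent is the same as in the theorem of Parusiński and Rainer [13] on the first derivatives of the roots of smooth curves of polynomials of degree $k-1$. That theorem concerns one equation in one unknown, whereas $u(x)$ solves a system and (3.1) is cubic in $Du$.

## 4 The Hessian for Analytic Functions of Two Variables

For analytic functions of one variable Kiselman [10] found the optimal class $C^{6,2/3}$. We now determine the optimal exponent in two variables. In this section $n=2$, (H) holds, and each $f_i$ is real-analytic near $\bar u_i$. Put
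$$\kappa=\frac{1+\gamma}2\in\Big(\frac12,\frac34\Big],\qquad\theta=\frac2{2k-5}.$$
Let $\alpha_i\le\beta_i$ be the eigenvalues of $A_i$, with orthonormal eigenvectors $e_i,e_i^\perp$. The first lemma says that the flat directions of two of the functions are almost aligned.

**Lemma 4.1.** *Let $i\ne j$, $b=\min(\beta_i,\beta_j)$ and $s=|\det(e_i,e_j)|$. For all $(u_i,u_j)$ near $(\bar u_i,\bar u_j)$ with $\nabla f_i(u_i)=\nabla f_j(u_j)$,*
$$bs\lesssim(\alpha_i+\alpha_j+bs^2)^\kappa.\tag{4.1}$$

*Proof.* We may assume that $\bar u_i=\bar u_j=\bar y=0$ and $f_i(0)=f_j(0)=0$. Write $y$ for the common gradient, and put
$$\mu=bs,\qquad\sigma=\alpha_i+\alpha_j+bs^2,\qquad r=|u_i|+|u_j| .$$

Suppose (4.1) fails. Take as variables the two points, the eigenvalues, the eigenvectors, $b$, $s$ and a number $\epsilon>0$. Their defining relations and the inequality $\sigma^{k-1}<\epsilon\mu^{2k-4}$ describe a semianalytic set. Its closure contains a point with $r=\epsilon=0$. By the curve selection lemma [12], an analytic arc issues from that point into the set. Along this arc all the variables are analytic in a parameter $t$, and
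$$\mu>0,\qquad\sigma^{1+\gamma}=o(\mu^2)\qquad(t\to0_+).\tag{4.2}$$
In particular $\sigma=o(bs)$. Hence $s\to0$ and $\alpha_i,\alpha_j=o(b)$. We shall use that $|\phi|\approx t|\dot\phi|$ for analytic $\phi$ with $\phi(0)=0$.

From $\dot y=A_i\dot u_i$ we get $|\langle\dot y,e_i\rangle|\le\alpha_i|\dot u_i|$, and likewise for $j$. Thus $s|\dot y|\le\sigma(|\dot u_i|+|\dot u_j|)$, which gives
$$\mu|y|\lesssim b\,\sigma r.\tag{4.3}$$
Differentiating $A_ie_i=\alpha_ie_i$ gives $(\beta_i-\alpha_i)|\dot e_i|=|D^3f_i[e_i,e_i^\perp,\dot u_i]|$. The component of $\dot u_i$ along $e_i^\perp$ has modulus at most $|\dot y|/\beta_i$. So (1.4) yields
$$|\dot e_i|\lesssim\sqrt{\alpha_i}\,|\dot u_i|/\beta_i+|\dot y|/\beta_i^{3/2}.$$
Since $s(0)=0$ and $|\dot s|\le|\dot e_i|+|\dot e_j|$, we obtain $\mu\lesssim\sqrt\sigma\,r+|y|/\sqrt b$. Multiplying by $\mu$ and using (4.3), we find
$$\mu^2\lesssim\sigma\,(r^2+\sqrt b\,r).\tag{4.4}$$

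*Case $b(0)=0$.* Lemma 1.1 gives $b\lesssim r^2$ and $|y|\gtrsim r^{k-1}$. By (4.2) and (4.4), $\sigma^\gamma\lesssim r^2$. Then (4.3) gives $\mu^2\lesssim\sigma^2r^{-2(k-4)}\lesssim\sigma^{1+2\gamma}$, contrary to (4.2).

*Case $b(0)>0$.* Both Hessians at $0$ have rank one. We claim that $f=f_i$ and $f=f_j$ satisfy
$$|v|^{(k-2)/2}\lesssim\sqrt{\alpha(v)}+|\nabla f(v)|\tag{4.5}$$
near $0$, where $\alpha(v)$ is the least eigenvalue of $D^2f(v)$.

Take the kernel of $D^2f(0)$ as second axis, and let $\omega(z)$ be the point of the analytic curve $\{\partial_1f=0\}$ with second coordinate $z$. By (1.3) the analytic function $f\circ\omega$ vanishes at $0$ to an order between $2$ and $k$. Therefore
$$\alpha(\omega(z))\approx\frac{\det D^2f}{\partial_{11}f}(\omega(z))=(f\circ\omega)''(z)\gtrsim|z|^{k-2}.$$
Now $|v-\omega(v_2)|\lesssim|\nabla f(v)|$, and $\sqrt\alpha$ is Lipschitz by Lemma 1.1. This proves (4.5).

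By (4.2) and (4.4), $\sigma^\gamma=o(r)$. So (4.5) gives $|y|\gtrsim r^{(k-2)/2}$. Then (4.3) gives $\mu^2\lesssim\sigma^2r^{-(k-4)}\lesssim\sigma^{1+2\gamma}$, again contrary to (4.2). □

Shrink $V$ so that (4.1) holds at $u(x)$ for all pairs $i\neq j$ and all $x\in V$. Let $P_\lambda$ be the parallel sum of the matrices $A_i+\lambda I$. By (1.2), $P_\lambda$ decreases to $P$ as $\lambda\to0_+$.

**Lemma 4.2.** *Uniformly in $x\in V$ and $0\le\lambda\le1$, one has $|P_\lambda e_i|\lesssim(\alpha_i+\lambda)^\kappa$ for all $i$.*

*Proof.* It suffices to treat $\lambda>0$. Put $\rho_i=\alpha_i+\lambda$ and choose $j$ with $\rho_j$ minimal. For $i\neq j$, with $b$ and $s$ as in Lemma 4.1, we first show that
$$s\|P_\lambda\|\lesssim\rho_i^\kappa.\tag{4.6}$$
If $bs^2\le\rho_i$, this follows from (4.1) and $\|P_\lambda\|\le b+\lambda$. Otherwise (4.1) gives $s\gtrsim(bs^2)^{1-\kappa}\ge\rho_i^{1-\kappa}$. Since $P_\lambda[e_i]$ and $P_\lambda[e_j]$ are at most $\rho_i$, we also have $s^2\|P_\lambda\|\le4\rho_i$, and (4.6) follows.

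Let $|d|=1$ and $a_i=(A_i+\lambda I)^{-1}P_\lambda d$. Put $\tau_i=\langle a_i,e_i\rangle$ and $c_i=\langle e_i,e_j\rangle$. By (4.6),
$$\langle P_\lambda d,e_i\rangle=\rho_i\tau_i=c_i\rho_j\tau_j+O(\rho_i^\kappa).\tag{4.7}$$
We have $|\langle a_i,e_i^\perp\rangle|\le1$ and $\sum a_i=d$, so $\sum c_i\tau_i=O(1)$. Substituting (4.7) gives
$$\tau_j\sum_ic_i^2\rho_j/\rho_i=O(\rho_j^{\kappa-1}).$$
The term $i=j$ of the last sum equals $1$. Hence $\rho_j\tau_j=O(\rho_j^\kappa)$, and (4.7) concludes the proof. □

**Lemma 4.3.** *Uniformly in $x\in V$ and small $d$,*
$$h(x+d)=h(x)+\langle y(x),d\rangle+\tfrac12P(x)[d]+O(|d|^{2+\theta}).$$

*Proof.* Let $\delta=|d|$ and define $\lambda$ by $\delta=\lambda^{3/2-\kappa}$. Then
$$\delta^2\le\lambda^{3/2},\qquad\delta\lambda^{\kappa-1}=\sqrt\lambda,\qquad\delta^2\lambda^{2\kappa-1}=\lambda^2=\delta^{2+\theta}.$$
Call $a=a'+\tau e_i$ *admissible* for $i$ if $a'\perp e_i$, $|a'|\le\delta$ and $|\tau|\lesssim\delta(\alpha_i+\lambda)^{\kappa-1}$. Such a vector satisfies $|a|\lesssim\delta(\alpha_i+\lambda)^{\kappa-1}\le\sqrt\lambda$. By (1.4),
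$$|D^3f_i(u_i)[a]|\lesssim\delta^2|a|+\sqrt{\alpha_i}\,|a|^3\lesssim\lambda^2+\delta^3\lambda^{3\kappa-5/2}=2\lambda^2.$$
Hence admissible vectors satisfy
$$f_i(u_i+a)=f_i(u_i)+\langle y,a\rangle+\tfrac12A_i[a]+O(\lambda^2).\tag{4.8}$$

*Upper bound.* The vectors $a_i=(A_i+\lambda I)^{-1}P_\lambda d$ are admissible by Lemma 4.2. They add up to $d$, and $\sum A_i[a_i]\le P_\lambda[d]$. The same lemma gives
$$P_\lambda[d]-P[d]=\int_0^\lambda\sum_i|(A_i+tI)^{-1}P_td|^2\,dt\lesssim\delta^2\int_0^\lambda t^{2\kappa-2}\,dt\lesssim\lambda^2.$$
The upper bound follows from (4.8).

*Lower bound.* Put $\eta=Pd$. Then $|\eta|\le\beta_i\delta$ and $|\langle\eta,e_i\rangle|\lesssim\delta\alpha_i^\kappa$. Let $K$ be a large constant, and define new vectors $a_i$ by their components:

- along $e_i^\perp$, take $\langle\eta,e_i^\perp\rangle/\beta_i$, or $0$ if $\beta_i=0$;
- along $e_i$, take $\langle\eta,e_i\rangle/\alpha_i$ if $\alpha_i\ge K\lambda$, and $0$ otherwise.

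These vectors are admissible. They arise from minimizers in (1.2) by deleting some eigencomponents, so
$$\langle\eta,a_i\rangle=A_i[a_i],\qquad\sum A_i[a_i]\le P[d].\tag{4.9}$$
We claim that
$$y+\eta\in\partial_{C\lambda^2}f_i(u_i+a_i)\quad\text{for all }i.\tag{4.10}$$
Drop the index $i$ and put $G=\nabla f(u+a)-y-\eta$. Since $\theta\le2/(k-1)$, Lemma 2.1 reduces (4.10) to
$$|\langle G,w\rangle|\lesssim\lambda\sqrt{D^2f(u+a)[w]}+\delta^2|w|.\tag{4.11}$$
By Lemma 1.1, $D^2f(u+a)\ge A/4$ whenever $|a|\le c\sqrt\alpha$ with $c$ small.

Suppose first that $\alpha\ge K\lambda$. Then $Aa=\eta$ and $|a|\lesssim\delta\alpha^{\kappa-1}\le K^{\kappa-3/2}\sqrt\alpha$, so $D^2f(u+a)\ge A/4$. Taylor's formula and (1.4) give
$$|\langle G,e\rangle|\lesssim\delta^2+|a|^2\sqrt\alpha,\qquad|\langle G,e^\perp\rangle|\lesssim|a|^2\sqrt\beta .$$
As $|a|^2\lesssim\lambda$, (4.11) follows.

Suppose next that $\alpha<K\lambda$. Then $|a|\le\delta$ and $G=-\langle\eta,e\rangle e+O(\delta^2)$. If $c\sqrt\alpha\le\delta$, then $G=O(\delta^2)$ because $2\kappa\ge1$. Otherwise $D^2f(u+a)\ge A/4$ and
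$$|\langle\eta,e\rangle\langle e,w\rangle|\lesssim\delta\alpha^{\kappa-1/2}\sqrt{A[w]}\lesssim\lambda\sqrt{A[w]}.$$
So (4.11), and with it (4.10), holds in all cases.

Combining (1.1) with (4.8), (4.9) and (4.10), we get
$$h(x+d)-h(x)-\langle y,d\rangle\ge P[d]-\tfrac12\sum A_i[a_i]-C\lambda^2\ge\tfrac12P[d]-C\lambda^2.\qquad\square$$

If $|x-x'|=\delta$, the two quadratic polynomials furnished by Lemma 4.3 differ by $O(\delta^{2+\theta})$ on the ball of center $x$ and radius $\delta$. Their gradients therefore differ there by $O(\delta^{1+\theta})$, and their Hessians by $O(\delta^\theta)$. This proves

**Theorem 4.4.** *Assume (H) with $n=2$, each $f_i$ being real-analytic near $\bar u_i$. Then, near $\bar x$, the function $f_1\Box\cdots\Box f_m$ is of class $C^{2,\theta}$ with $\theta=2/(2k-5)$, and its Hessian is $P$.*

## 5 Kiselman's and Boman's Vector Sums Revisited

A single family of examples shows that both exponents are optimal. Let $k\ge4$ be even, and let $\phi\in C^\infty([-1,1])$ satisfy $\phi(0)=\phi'(0)=0$. On $\mathbb R^2$ define the convex functions
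$$f(v,s)=\max_{|\xi|\le1}\Big\{\xi v-\frac{\xi^2}2+\phi(\xi)s\Big\}+\frac{s^4}4,\qquad g(v,z)=\frac{v^2}2+\frac{z^k}k .$$
Near $0$ the maximum is attained at the unique solution $\xi$ of $v=\xi-\phi'(\xi)s$. There $f$ is $C^\infty$, it is analytic if $\phi$ is, and $\nabla f=(\xi,\phi(\xi)+s^3)$. We have $D^2f(0)=\operatorname{diag}(1,0)$ and $f(0,s)=s^4/4$ for small $s$, so (H) holds at the origin.

Equating the gradients of $f$ and $g$, we find for $h=f\Box g$ near $0$
$$x_1=2\xi-\phi'(\xi)s,\qquad x_2=s+z,\qquad\phi(\xi)+s^3=z^{k-1},\qquad\partial_1h(x)=\xi .$$
Put $\rho=3s^2+(k-1)z^{k-2}$. Where $\rho>0$ the implicit function theorem shows that $h$ is smooth. Differentiation at fixed $x_2$ gives
$$\frac1{\partial_{11}h}=2-\phi''(\xi)s+\frac{\phi'(\xi)^2}\rho.\tag{5.1}$$

**Proposition 5.1.** *Let $k\ge4$ be even and $m=2$.*

*(a) For every $n\ge2$ there are data satisfying (H) for which $h\notin W^{3,(k-1)/(k-2)}$ on any neighborhood of $\bar x$.*

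*(b) For $n=2$ there are real-analytic data satisfying (H) for which $h$ is not $C^{2,\theta'}$ near $\bar x$ for any $\theta'>2/(2k-5)$.*

*Proof.* (a) It suffices to treat $n=2$, since one can add the squares of the other variables to $f$ and $g$. Let $\epsilon_j=2^{-j^2}$. Using cutoff functions, choose $\phi\in C^\infty$, flat at $0$, such that $\phi(\xi)=\epsilon_j(\xi-2^{-j})$ on $I_j=2^{-j}[\frac34,\frac54]$ for $j\geq1$.

Fix a large $j$ and write $\epsilon=\epsilon_j$. Fix $x_2\in(0,\epsilon^{2\gamma}]$ and let $s$ run through $[0,k\epsilon]$, with
$$z=x_2-s,\qquad\xi=2^{-j}+(z^{k-1}-s^3)/\epsilon .$$
Then $0<\rho\lesssim\epsilon^2$ and $\xi=2^{-j}+O(\epsilon)\in I_j$. As $dx_1/ds=-2\rho/\epsilon-\epsilon$, the point $x$ describes a horizontal segment of length $O(\epsilon^2)$.

By (5.1), $1/\partial_{11}h$ is at least $2+1/(k-1)$ at one end of this segment and at most $2+1/(3k^2)$ at the other. By Hölder's inequality, the integral of $|\partial_{111}h|^{1+\gamma}$ over the segment is $\gtrsim\epsilon^{-2\gamma}$. Integrating in $x_2$ gives a positive lower bound independent of $j$. The regions so obtained tend to $0$. They are pairwise disjoint, because $\partial_1h\in I_j$ on the $j$-th one. Hence $\partial_{111}h\notin L^{1+\gamma}$ near $0$.

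(b) Take $\phi(\xi)=\xi^2$. For small $t>0$ consider the two points with $x_2=t$ and $\xi>0$ given by $s=0$ and by $s=-t^{(k-2)/2}$. At both, $\xi\approx t^{(k-1)/2}$, and the two values of $\xi^2$ differ by $O(t^{3(k-2)/2})$. So the two values of $x_1=2\xi(1-s)$ differ by $O(t^{k-5/2})$.

At the first point the right-hand side of (5.1) is $2+4t/(k-1)$. At the second it is $2+4t/(k+2)+o(t)$ if $k\ge6$, and $2+22t/5$ if $k=4$. Thus $\partial_{11}h$ varies by $\approx t$ over a distance $O(t^{k-5/2})$. □

Say that a convex body with $C^\infty$ boundary is *of type at most $k$* if no line has contact of order greater than $k$ with its boundary.

**Corollary 5.2.** *Let $K_1,\dots,K_m\subset\mathbb R^{n+1}$, $n\ge2$, be convex bodies with $C^\infty$ boundaries, of type at most $k$, $k\ge4$. Let $K=K_1+\dots+K_m$.*

*(a) The boundary of $K$ is locally the graph of a function belonging to $W^{3,p}$ for all $1\le p<(k-1)/(k-2)$.*

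*(b) If $n=2$ and the boundaries of the $K_i$ are real-analytic, the boundary of $K$ is of class $C^{2,2/(2k-5)}$.*

*For even $k$, and already for $m=2$, (a) can fail at $p=(k-1)/(k-2)$ and the exponent in (b) cannot be increased.*

*Proof.* A boundary point of $K$ is a sum of boundary points of the $K_i$ with a common outer normal. Choose coordinates in which this normal points downwards. The functions $f_i(u)=\inf\{t:(u,t)\in K_i\}$ satisfy (H), and their infimal convolution describes the lower boundary of $K$. Theorems 3.4 and 4.4 give (a) and (b).

For optimality, take $f$ and $g$ from Proposition 5.1 and a small closed ball $B$ centered at $0$. Put
$$K_f=\{(u,t)\in B\times\mathbb R:\ f(u)+\chi(t)\le t\},$$
and define $K_g$ likewise. In case (a), $\chi$ is $C^\infty$, vanishes for $t\le t_0$ with $t_0>0$ small, and has $\chi''>0$ for $t>t_0$. In case (b), $\chi(t)=(Lt)^{2J}$ with $L$ and the integer $J$ large. In both cases we arrange that $t-\chi(t)$ tends to $-\infty$ as $t\to+\infty$ and always stays below the minima of $f$ and $g$ on $\partial B$.

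These sets are convex bodies with $C^\infty$, respectively analytic, boundaries. Nonvertical tangent lines have contact of order at most $k$, by the type of $f$ and $g$ and the convexity of $\chi$. Vertical tangent lines occur only where $\chi'=1$, and there $\chi''>0$.

In case (a) the lower boundary of $K_f+K_g$ near $0$ is the graph of $h$ itself. In case (b) it is the graph of a function $\tilde h=h+O(h^{2J})=h+O(|x|^{4J})$. Both $h$ and $\tilde h$ are $C^{2,\theta}$ by Theorem 4.4. For $0<r\le|x|$, Taylor's formula gives
$$\|D^2(\tilde h-h)(x)\|\lesssim r^{-2}|x|^{4J}+r^\theta .$$
With $r=|x|^{2/\theta}$ and $J$ large, this is $O(|x|^2)$. The variation of order $t$ found in Proposition 5.1(b) occurs at points with $|x|\approx t$, so it persists for $\tilde h$. □

**Remark 5.3.** For plane bodies the optimal classes are $C^{6,2/3}$ for analytic boundaries [10] and $C^4$ for $C^\infty$ boundaries [3]. Neither depends on the type. Corollary 5.2 shows that from $\mathbb R^3$ on the optimal exponents do depend on it. An account of the earlier results is given in [2].

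**Remark 5.4.** Both extra hypotheses of Theorem 4.4 are needed. In the planar $C^\infty$ example of Proposition 5.1(a), $\partial_{11}h$ has no limit at $0$. Boman [4] gave analytic bodies in $\mathbb R^4$ whose sum is not $C^2$. Theorem 3.4 applies in both situations. We make no claim about data of infinite type.
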